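# On the Limits of Monotonic p-norm Path Following in Square Loss Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which base kernels give a monotonic feature selection path. Jawanpuria, Varma and Nath (2014) conjectured that, in certain $l_p$ regularized Multiple Kernel Learning ($l_p$-MKL) formulations, a kernel weight that has fallen to a threshold $\epsilon$ never exceeds it again as $p$ decreases to one. For the square loss, they proved this for orthogonal rank one kernels and $\epsilon<e^{-1}$. They gave a counterexample at $\epsilon=0$ and left positive thresholds open for other kernels.

We classify the families of unit trace kernels for which the square loss conjecture holds for every real label vector. At $\epsilon>0$, it holds if and only if $\epsilon\le e^{-1}$ and any two kernels are equal or orthogonal. At $\epsilon=0$, it holds if and only if the kernels satisfy a finite list of matrix identities. For rank one kernels, these identities say that the features form a root system, with multiplicities invariant under its reflection group. Whenever the identities fail, suitable labels and ridge parameters make a weight rise from exactly zero to an arbitrarily large value.

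## 1. Introduction

Path following methods for feature selection solve a sequence of closely related problems. They become much cheaper if a feature can be removed permanently once its weight is small. Jawanpuria et al. (2014) built such a method for $l_p$-MKL, using the exponent $p$ as the path parameter. They justified the removal step by a monotonicity conjecture, which they proved for a family of Kernel Target Alignment (KTA) formulations and for the square loss with orthogonal rank one kernels.

In both cases the objective separates over the kernels. It is therefore natural to ask how much interaction between kernels the conjecture can tolerate. Their Theorem 4 shows that two correlated kernels can violate it at threshold zero. They suggest that a positive threshold may restore it, report supporting simulations, and leave the analysis open.

We settle this question for the square loss with unit trace kernels, for guarantees that must hold for all real labels. The answer does not depend on the regularization parameters or on the initial exponent.

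| Threshold | Families on which the conjecture holds for all labels |
|---|---|
| $\epsilon=0$ | balanced families (Section 5); in rank one, root systems with invariant multiplicities |
| $0<\epsilon\le e^{-1}$ | families of pairwise equal or orthogonal kernels |
| $\epsilon>e^{-1}$ | none |

Thus the rank assumption in the known theorem can be dropped, but at a positive threshold no correlation between distinct kernels is allowed. At threshold zero there are further positive cases, and some are highly redundant. For example, three features at $0^\circ$, $60^\circ$ and $120^\circ$ in a plane satisfy the conjecture at $\epsilon=0$, although no two of them do.

Our contributions, for the square loss with unit trace kernels, are: (a) the classification at positive thresholds; (b) the classification at threshold zero; and (c) a lower bound showing that the error of permanent removal is unbounded, over labels and ridge parameters, on every family that is not balanced. Appendix A gives a complementary result for fixed data and other smooth formulations, under a nondegeneracy condition.

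## 2. Related Work

The closest results are Theorems 3 and 4 of Jawanpuria et al. (2014), described above. The sufficiency half of our Theorem 1 is a direct extension of their Theorem 3, and the constant $e^{-1}$ is theirs. The formulation comes from Cortes et al. (2009); see Kloft et al. (2011) for general $l_p$-MKL. We know of no earlier characterization of the kernels that give monotonicity in $p$.

More is known about paths in the regularization parameter. For the Lasso, the positive cone condition of Efron et al. (2004) guarantees that the active set only grows. Duan et al. (2012) identify this condition with diagonal dominance of the inverse Gram matrix, so it holds on a whole neighborhood of the orthogonal designs. Theorem 1 shows that no such neighborhood exists for paths in $p$. Gärtner et al. (2012) and Mairal & Yu (2012) construct particular SVM and Lasso instances whose paths have exponentially many pieces. In our negative results the kernels are given in advance.

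Three classical ideas inform the proofs. The limit $p\downarrow1$ acts as an entropic perturbation of the $l_1$ problem (Fischer, 1983). Polytopes without obtuse dihedral angles are products of simplices (Coxeter, 1934), and Lemma 3 is an analogous splitting statement for intersections of ellipsoidal cylinders. Convex functions invariant under reflection groups were studied by Eaton & Perlman (1977), and such groups were used in regularization by Negrinho & Martins (2014). That reflection symmetry preserves zeros is a standard symmetry argument. The new point is that the conjecture forces this symmetry.

## 3. $l_p$-MKL with Square Loss

Let $K_1,\dots,K_r$ be the distinct base kernel matrices. They are $m\times m$, positive semidefinite and of unit trace. We allow $K_j$ to be listed $n_j\ge1$ times. With sums running over all listed copies, the formulation is

$$\min_{\eta\ge0}\ \max_{\alpha\in\mathbb R^m}\ y^\top\alpha-\tfrac12\alpha^\top\Big(\tfrac{I}{2\lambda_1}+\sum_j\eta_jK_j\Big)\alpha+\lambda_2\sum_j\eta_j^p, \tag{1}$$

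where $\lambda_1,\lambda_2>0$ and $y\in\mathbb R^m$. For $p>1$ the minimizer is unique, so copies of a kernel receive equal weights. Put $\mu=1/(2\lambda_1)$, divide by $\lambda_2$ and rename $y/\sqrt{2\lambda_2}$ as $y$. The problem becomes

$$\min_{\eta\ge0}\ J_p(\eta)=y^\top Q_\eta^{-1}y+\sum_{j=1}^r n_j\eta_j^p,\qquad Q_\eta=\mu I+\sum_{j=1}^r n_j\eta_jK_j. \tag{2}$$

Its minimizer $\eta(p)$ is continuous in $(p,y)$ for $p>1$. Write $q_j(x)=x^\top K_jx$. The necessary and sufficient optimality conditions are

$$\alpha=Q_\eta^{-1}y,\qquad q_j(\alpha)=p\,\eta_j^{p-1}\quad\text{for all }j. \tag{3}$$

Equality holds also when $\eta_j=0$, because $q_j\ge0$. Eliminating $\eta$ gives $y=\Phi_p(\alpha)$, where

$$\Phi_p(\alpha)=\mu\alpha+\sum_j n_j\big(q_j(\alpha)/p\big)^{1/(p-1)}K_j\alpha. \tag{4}$$

This map is the gradient of the strongly convex function $\frac\mu2|\alpha|^2+\frac{p-1}2\sum_jn_j(q_j(\alpha)/p)^{p/(p-1)}$. Hence it is a homeomorphism of $\mathbb R^m$, and $\alpha(p)=\Phi_p^{-1}(y)$ satisfies $|\alpha(p)|\le|y|/\mu$.

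Fix an initial exponent $p_0>1$. Kernel $j$ is *active* at $p$ if $\eta_j(p)>\epsilon$. The monotonicity conjecture at threshold $\epsilon$ is

$$\eta_j(p')\le\epsilon\ \Longrightarrow\ \eta_j(p)\le\epsilon\qquad\text{for all }j\text{ and all }1<p<p'\le p_0. \tag{5}$$

Its weak form asks only that the number of active kernels does not increase as $p$ decreases. Unless stated otherwise, $\lambda_1,\lambda_2$ and $p_0$ are arbitrary and fixed.

## 4. Monotonic Selection at a Positive Threshold

In this section $\epsilon>0$. We call $y$ a *witness* if, for some $1<p<p'\le p_0$,

$$\max_j\eta_j(p')<\epsilon<\max_j\eta_j(p).$$

Witnesses form an open set, and each violates both (5) and its weak form.

**Theorem 1.** *Let $\epsilon>0$ and let the kernels have unit trace. Then (5) holds for every $y\in\mathbb R^m$ if and only if $\epsilon\le e^{-1}$ and $K_iK_j=0$ for all $i\ne j$. In every other case a witness exists.*

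**Proof for orthogonal kernels.** Here $q_i(\alpha)=g_i(\eta_i)$, where $g_i(t)=y^\top K_i(\mu I+n_itK_i)^{-2}y$ is nonincreasing and independent of $p$. By (3), $\eta_i(p)-\epsilon$ has the sign of $g_i(\epsilon)-p\epsilon^{p-1}$. The derivative of $p\epsilon^{p-1}$ is $\epsilon^{p-1}(1+p\ln\epsilon)$.

If $\epsilon\le e^{-1}$, this derivative is negative for $p>1$, and (5) follows. If $\epsilon>e^{-1}$, choose $1<p<p'\le p_0$ with $p\epsilon^{p-1}<p'\epsilon^{p'-1}$. Any $y\in\operatorname{range}K_1$, scaled so that $g_1(\epsilon)$ lies strictly between these two numbers, is a witness. $\square$

It remains to show that the absence of witnesses forces orthogonality. We may assume $r\ge2$. Define

$$\varphi(x)=\max_jq_j(x),\qquad S(x)=\{j:q_j(x)=\varphi(x)\},\qquad \Omega_i=\{x:S(x)=\{i\}\},$$

$$G_i=K_i(\mu I+n_i\epsilon K_i)^{-1},\qquad h_{ij}(x)=x^\top G_iK_jx .$$

Each $\Omega_i$ is an open cone, symmetric about the origin. The matrices $G_i$ and $K_i$ have the same eigenspaces, in the same order, and the same null space.

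We first examine labels for which several kernels tie at $p=1$. This yields a condition on the angles of the convex set $\{\varphi\le1\}$. We then show that the condition makes this set a product.

**Lemma 1.** *Let $\varphi(a)=1$, $S=S(a)$, $i\in S$ and $|S|\ge2$. Suppose $K_ia$ is not in the convex hull of $\{K_ja:j\in S\setminus\{i\}\}$. Take $y=(\mu I+n_i\epsilon K_i)a$, $p=1+\delta$, $\alpha=\alpha(p)$ and $\xi=\eta(p)-\epsilon\mathbf e_i$. As $\delta\downarrow0$:*

1. *$\xi\to0$, and $\xi_j=o(\delta)$ for $j\notin S$;*
2. *$q_i(\alpha)=1+O(\delta)$, and $\delta^{-1}\ln q_j(\alpha)\to-\infty$ for $j\in S\setminus\{i\}$;*
3. *$|\xi|/\delta\to\infty$, and $\sum_{j\in S}n_jh_{ij}(a)\,\xi_j=O(\delta+|\xi|^2)$.*

*Moreover, if $\xi_i<0$ for all small $\delta$, then a witness exists.*

**Proof.** For $t>0$, consider the labels $y_t=(\mu I+n_itK_i)a$. We have $y_t^\top Q_\eta^{-1}y_t\ge2y_t^\top a-a^\top Q_\eta a$, with equality exactly when $Q_\eta a=y_t$. Therefore

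$$J_1(\eta)\ge2y_t^\top a-\mu|a|^2+\sum_jn_j\eta_j(1-q_j(a))\ge 2y_t^\top a-\mu|a|^2,$$

and $t\mathbf e_i$ attains the bound. So every minimizer of $J_1$ is supported on $S$ and satisfies $\sum_jn_j\eta_jK_ja=n_itK_ia$. Taking the inner product with $a$ gives $\sum_jn_j\eta_j=n_it$. The convex hull assumption now forces $\eta=t\mathbf e_i$.

The vectors $\eta(p)$ are bounded, since $J_p(\eta(p))\le J_p(0)$, and their limit points as $p\downarrow1$ minimize $J_1$. Hence

$$\eta(p)\to t\mathbf e_i\quad\text{as }p\downarrow1,\text{ for the labels }y_t. \tag{6}$$

Now take $t=\epsilon$, so that $\xi\to0$. From $Q_\eta\alpha=y$ we obtain

$$\alpha-a=-Q_\eta^{-1}\sum_jn_j\xi_jK_ja=-(\mu I+n_i\epsilon K_i)^{-1}\sum_jn_j\xi_jK_ja+O(|\xi|^2). \tag{7}$$

For $j\notin S$, the number $q_j(\alpha)$ eventually stays below some $\rho<1$. Then $\eta_j\le\rho^{1/\delta}$, which proves part 1.

Part 2 follows from $\ln q_j(\alpha)=\ln p+\delta\ln\eta_j$, because $\eta_i\to\epsilon$ and $\eta_j\to0$ for $j\ne i$.

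For $j\in S$, (7) gives $\ln q_j(\alpha)=O(|\xi|)$. Part 2 therefore implies $|\xi|/\delta\to\infty$. Equation (7) also gives

$$q_i(\alpha)=1-2\sum_jn_jh_{ij}(a)\xi_j+O(|\xi|^2),$$

which, together with parts 1 and 2, completes part 3.

Finally, suppose $\xi_i<0$ for small $\delta$. Fix $p'\in(1,p_0]$ at which all weights for $y_\epsilon$ are below $\epsilon$. The same holds for $y_t$ when $t$ is slightly larger than $\epsilon$. By (6), such a $y_t$ is a witness. $\square$

The next lemma is the angle condition.

**Lemma 2.** *Suppose there is no witness. If $a\in\partial\Omega_i$ and $q_i(a)=1$, then some $j\ne i$ satisfies $q_j(a)=1$ and $h_{ij}(a)\le0$.*

**Proof.** The set $S(a)$ contains $i$ and some $k\neq i$, and $h_{ii}(a)>0$. Suppose, for a contradiction, that $h_{ij}(a)>0$ for all $j\in S(a)$. Choose an open ball $U$ around $a$ on which $q_i>0$, $S(\cdot)\subseteq S(a)$, and $h_{ij}>0$ for all $j\in S(a)$. We will find a point of $U$ to which Lemma 1 applies after rescaling.

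For $j\ne i$, the matrix $A_j=K_i-K_j$ is nonzero and has trace zero. It is therefore indefinite and has rank at least two. Choose $x\in U\cap\Omega_i$. The open set $\{z\in U:z^\top A_kz<0\}$ is nonempty. To see this, move from $a$ along $-A_ka$ if that vector is nonzero, and along an eigenvector with negative eigenvalue otherwise.

Put $d=z-x$. At any root of $s\mapsto(x+sd)^\top A_j(x+sd)$, the square of the derivative equals

$$4\big[(x^\top A_jd)^2-(x^\top A_jx)(d^\top A_jd)\big].$$

This polynomial in $d$ is not identically zero, because $x^\top A_jx>0$ and $\operatorname{rank}A_j\ge2$. Choose $z$ in the open set above so that it is nonzero for every $j\ne i$.

Let $b$ be the first point outside $\Omega_i$ on the segment from $x$ to $z$. Then $i\in S(b)$, $|S(b)|\ge2$, and $d^\top A_jb<0$ for all $j\in S(b)\setminus\{i\}$. Thus $d$ strictly separates $K_ib$ from these vectors $K_jb$. Rescale $b$ so that $\varphi(b)=1$, and apply Lemma 1 at $b$.

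If $\xi_i\ge0$ along a sequence $\delta\downarrow0$, then all coordinates of $\xi$ are nonnegative along it. Since $h_{ij}(b)>0$ on $S(b)$, parts 1 and 3 give $|\xi|=O(\delta+|\xi|^2)$, and hence $|\xi|=O(\delta)$. This contradicts $|\xi|/\delta\to\infty$. So $\xi_i<0$ for all small $\delta$, and a witness exists, contrary to assumption. $\square$

**Lemma 3.** *Suppose there is no witness, and $\overline{\Omega_i}$ contains an eigenvector of $K_i$ for its largest eigenvalue. Let $P$ be the orthogonal projection onto $\ker K_i$. Then $\varphi(x)\le\max\{q_i(x),\varphi(Px)\}$ for all $x$.*

**Proof.** Let $N=\max_{j\ne i}q_j$, which is convex. Let $V$ be the top eigenspace of $K_i$, and let $\gamma>0$ be the eigenvalue of $G_i$ on $V$. Since $q_j(a-sG_ia)\ge q_j(a)-2s\,h_{ij}(a)$, Lemma 2 gives

$$a\in\partial\Omega_i,\quad q_i(a)=1,\quad s\ge0\qquad\Longrightarrow\qquad N(a-sG_ia)\ge1. \tag{8}$$

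*Step 1.* We show that $\Omega_i$ contains

$$X=\{v+w:\ v\in V,\ q_i(v)=1,\ w\in\ker K_i,\ N(w)<1\}.$$

No point of $X$ lies in $\partial\Omega_i$, since (8) with $s=1/\gamma$ would give $N(w)\ge1$. By hypothesis $X$ meets $\overline{\Omega_i}$, so it meets $\Omega_i$. The set $X$ is the product of a sphere and a symmetric convex set. It is either connected or has two components exchanged by $x\mapsto-x$. Hence $X\subseteq\Omega_i$.

*Step 2.* Fix $w\in\ker K_i$ with $N(w)<1$. We show that the compact set

$$Z=\{x:\ Px=w,\ q_i(x)\le1,\ N(x)\ge1\}$$

is empty. Write its points as $x=v+v'+w$, with $v\in V$ and $v'\in\operatorname{range}K_i\cap V^\perp$. If $Z$ is nonempty, choose $x\in Z$ with $|v'|$ minimal.

A line through $x$ with direction in $V$ meets $\{q_i\le1\}$ in a compact segment, possibly a point. By convexity, $N\ge1$ at one of its endpoints. Moving there changes neither $v'$ nor $w$, so we may assume $q_i(x)=1$. Then $x\notin\Omega_i$, and Step 1 gives $v'\ne0$. There are two cases.

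*Case 1: $x\in\partial\Omega_i$.* For small $s>0$, the point $x-sG_ix$ lies in $Z$ by (8), and it has a smaller $|v'|$.

*Case 2: $x\notin\overline{\Omega_i}$.* Then $N\ge q_i$ near $x$. Shrink $v'$ slightly, and enlarge the component in $V$ so that $q_i$ remains $1$. The new point lies in $Z$ and has a smaller $|v'|$.

Both cases contradict minimality, so $Z$ is empty. Thus $q_i(x)\le1$ and $N(Px)<1$ imply $N(x)<1$. By homogeneity, $N(x)\le\max\{q_i(x),N(Px)\}$ for all $x$, which proves the lemma. $\square$

The function $\varphi$ does not detect kernels that are averages of others. They need a separate argument.

**Lemma 4.** *Let $\mathcal I$ be a proper subset of $\{1,\dots,r\}$ whose kernels are pairwise orthogonal. Suppose each $K_k$ with $k\notin \mathcal I$ is a convex combination $\sum_{l\in \mathcal I}c_{kl}K_l$. Then a witness exists.*

**Proof.** Among the supports of the vectors $(c_{kl})_l$, choose one, $T$, that is minimal under inclusion. The kernels are distinct, so $|T|\ge2$. Let $D$ be the set of $k\notin \mathcal I$ whose support is $T$.

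For $l\in T$, take an eigenvector $a_l$ of $K_l$ with eigenvalue $\kappa_l>0$ and $q_l(a_l)=1$. Put $a=\sum_{l\in T}a_l$. Then $\varphi(a)=1$ and $S(a)=T\cup D$. Fix $i\in T$. We have $a_i^\top K_ia=1$, whereas $a_i^\top K_ja<1$ for every other $j\in S(a)$. So Lemma 1 applies.

Write $Q_\eta=\mu I+\sum_{l\in \mathcal I}\omega_lK_l$, where $\omega_l=n_l\eta_l+\sum_{k\notin \mathcal I}n_kc_{kl}\eta_k$. Orthogonality gives

$$q_i(\alpha)=\Big(\frac{\mu+n_i\epsilon\kappa_i}{\mu+\omega_i\kappa_i}\Big)^2,\qquad q_l(\alpha)=\Big(\frac{\mu}{\mu+\omega_l\kappa_l}\Big)^2\quad(l\in T\setminus\{i\}).$$

By part 2 of Lemma 1, $\omega_i=n_i\epsilon+O(\delta)$ and $\omega_l/\delta\to\infty$ for $l\in T\setminus\{i\}$.

Suppose $\eta_i\ge\epsilon$ along a sequence $\delta\downarrow0$. The estimate for $\omega_i$ forces $\eta_k=O(\delta)$ for $k\in D$. The other weights outside $\mathcal I$ are $o(\delta)$ by part 1. Hence $\eta_l\ge\delta$ eventually, for all $l\in T\setminus\{i\}$.

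For $k\in D$, however, (3) gives $\eta_k^\delta=\sum_{l\in T}c_{kl}\eta_l^\delta$. The inequality of arithmetic and geometric means yields

$$\eta_k\ge\prod_{l\in T}\eta_l^{c_{kl}}\ge\epsilon^{c_{ki}}\delta^{1-c_{ki}} .$$

Since $c_{ki}>0$, this contradicts $\eta_k=O(\delta)$. So $\eta_i<\epsilon$ for all small $\delta$, and Lemma 1 provides a witness. $\square$

**Completion of the proof of Theorem 1.** Assume there is no witness. We build a set $\mathcal I$ of indices of pairwise orthogonal kernels such that

$$\varphi(x)\le\max\Big\{\max_{l\in \mathcal I}q_l(x),\ \varphi(P_Wx)\Big\}\quad\text{for all }x. \tag{9}$$

Here $P_W$ is the orthogonal projection onto $W=\bigcap_{l\in \mathcal I}\ker K_l$. Initially $\mathcal I=\emptyset$, $W=\mathbb R^m$, and the empty maximum is zero.

Suppose $\varphi$ does not vanish identically on $W$. Let $v$ maximize $\varphi$ over the unit sphere of $W$. The forms $q_j$ are distinct, so $\bigcup_j\Omega_j$ is dense. Thus $v\in\overline{\Omega_i}$ for some $i$. We have $q_i(v)=\varphi(v)>0$, and so $i\notin \mathcal I$.

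For small $z\in W^\perp$, (9) gives $q_i(v\pm z)\le q_i(v)$. Adding the two inequalities gives $q_i(z)=0$. Hence $K_i$ vanishes on $W^\perp$ and is orthogonal to the kernels in $\mathcal I$. Also, $v$ maximizes $q_i$ on the unit sphere of $W$, so it is a top eigenvector of $K_i$.

Apply Lemma 3 at $P_Wx$. We have $q_i(P_Wx)=q_i(x)$, and $PP_W$ is the projection onto $W\cap\ker K_i$. This gives (9) for $\mathcal I\cup\{i\}$. The process must stop, and it does so with $\varphi=\max_{l\in \mathcal I}q_l$.

Now let $k\notin \mathcal I$, and work in an orthonormal basis that diagonalizes all $K_l$ with $l\in \mathcal I$. Every sign vector $\sigma\in\{\pm1\}^m$ has $q_l(\sigma)=\operatorname{tr}K_l=1$, so $q_k(\sigma)\le1$. The average of $q_k(\sigma)$ is $\operatorname{tr}K_k=1$. Therefore $q_k(\sigma)=1$ for all $\sigma$, and $K_k$ is diagonal.

Let $d_j$ denote the diagonal of $K_j$. The convex function $s\mapsto\max_{l\in \mathcal I}d_l^\top s-d_k^\top s$ is nonnegative for $s\ge0$, and it vanishes at the interior point $(1,\dots,1)$. Zero is a subgradient there, so $d_k$ is a convex combination of the $d_l$. This holds for every $k\notin \mathcal I$. By Lemma 4 there can be no such $k$, and all the kernels are pairwise orthogonal. $\square$

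Theorem 1 applies to the usual choice of one RBF kernel per feature. If a feature takes distinct values on the sample, its centered RBF Gram matrix is positive definite on the orthogonal complement of the constants. No two such matrices are orthogonal. Any family containing two of them that differ after trace normalization therefore has a witness at every positive threshold.

## 5. Monotonic Selection at Threshold Zero

In this section we classify the families that satisfy (5) at $\epsilon=0$. We then bound from below the cost of permanent removal on all other families.

Let $P_i$ be the orthogonal projection onto $W_i=\ker K_i$. We call the family *balanced* if, for every $i$ and every matrix $C$,

$$B_{i,C}:=K_i\Big(\sum_{j:\ P_iK_jP_i=C}n_jK_j\Big)P_i=0. \tag{10}$$

At most $r^2$ of these sums are nonempty.

A finite set of unit vectors is a *root system* if it is invariant under the reflection $I-2uu^\top$ for each of its members $u$. As in Humphreys (1990), we require neither integrality nor that the set spans the space.

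**Theorem 2.** *Let the kernels have unit trace.*

1. *Conjecture (5) holds at $\epsilon=0$ for every $y\in\mathbb R^m$ if and only if the family is balanced. In that case, for every $p>1$, $\eta_i(p)=0$ if and only if $K_iy=0$.*
2. *A family of rank one kernels $K_j=u_ju_j^\top$ is balanced if and only if $\{\pm u_j\}$ is a root system and the multiplicities $n_j$ are invariant under its reflections.*
3. *For any other rank one family, there is a nonempty open set of labels, each of which violates the weak form of the conjecture at all sufficiently small $\epsilon\ge0$.*

**Proof.** By (3), $\eta_i(p)=0$ exactly when $\alpha(p)\in W_i$. For $a\in W_i$ and $s=1/(p-1)$, equation (4) gives

$$K_i\Phi_p(a)=p^{-s}\sum_{C\ne0}(a^\top Ca)^sB_{i,C}\,a, \tag{11}$$

where $C$ runs over the distinct matrices $P_iK_jP_i$. We always have $B_{i,0}=0$, because $P_iK_jP_i=0$ implies $K_jP_i=0$. Also, $P_i\Phi_p$ is a bijection of $W_i$, since it is the gradient of a strongly convex function on $W_i$.

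*Part 1.* If the family is balanced, (11) shows that $\Phi_p(W_i)\subseteq W_i$, and hence $\Phi_p(W_i)=W_i$. So $\alpha(p)\in W_i$ exactly when $y\in W_i$. This condition does not involve $p$, and (5) follows.

Suppose instead that some $B_{i,C}\ne0$. By avoiding finitely many proper algebraic subsets of $W_i$, choose $a\in W_i$ so that the numbers $a^\top Ca$ in (11) are positive and distinct, and some $B_{i,C}\,a\ne0$. A nontrivial real exponential sum has finitely many real zeros. Therefore

$$\Phi_p(a)\notin W_i\quad\text{for all but finitely many }p>1. \tag{12}$$

Take $p'\in(1,p_0]$ satisfying (12). Put $y=\Phi_{p'}(\tau a)$, with $\tau>0$ so small that $|y|<\mu$. Then $\eta_i(p')=0$. Since (11) is homogeneous in $a$, we have $K_iy\ne0$.

For every $j$ and $p$, we have $q_j(\alpha(p))\le|y|^2/\mu^2<1$. As $p\downarrow1$, all weights therefore tend to zero and $\alpha(p)\to y/\mu\notin W_i$. So $\eta_i(p_1)>0$ for some $p_1\in(1,p')$, which violates (5).

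*Part 2.* Fix $i$ and let $R_i=I-2u_iu_i^\top$. The only kernel with $C=0$ is $K_i$, and it is fixed by conjugation with $R_i$. Every other $C$ has the form $zz^\top$ with $0\ne z\in W_i$.

Because the $u_j$ have unit length, the only possible kernels with this $C$ are $uu^\top$ for $u=z\pm cu_i$, where $c=\sqrt{1-|z|^2}$. If $c=0$, there is one such kernel, it is fixed by $R_i$, and $B_{i,C}=0$. If $c>0$, then $R_i$ exchanges the two kernels. Writing $n_\pm\ge0$ for their multiplicities, we get

$$B_{i,C}=(n_+-n_-)\,c\,u_iz^\top .$$

So (10) holds for this $i$ exactly when $R_i$ preserves the kernels together with their multiplicities.

*Part 3.* Continue with $y$, $p'$ and $p_1$ from part 1, and choose the sign of $u_i$ so that $u_i^\top\alpha(p_1)>0$. Replace $y$ by $\Phi_{p'}(\tau a-\sigma u_i)$ for a small $\sigma>0$. Then

$$u_i^\top\alpha(p')<0<u_i^\top\alpha(p_1).$$

These inequalities hold on an open set of labels. Remove from it the closed, nowhere dense sets $\Phi_{p_1}(W_j)$ for $j=1,\dots,r$. For the remaining labels, all weights are positive at $p_1$, while $\eta_i$ vanishes somewhere in $(p_1,p')$ by continuity. The weak form fails whenever $0\le\epsilon<\min_j\eta_j(p_1)$. $\square$

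Root systems can have many more features than samples. The $m(m-1)/2$ centered features $(\mathbf e_k-\mathbf e_l)/\sqrt2$ satisfy the conjecture at $\epsilon=0$, as do the 120 features of $E_8$ in $\mathbb R^8$.

Theorem 2 also shows when the two-kernel counterexample of Jawanpuria et al. can be repaired by adding kernels. Two rank one kernels belong to a balanced rank one family exactly when the angle between their features is a rational multiple of $\pi$. The condition is necessary because $R_1R_2$ rotates their plane by twice that angle, and the orbit of $u_1$ must be finite. It is sufficient because the unit vectors at angles $j\pi/k$ in a plane form a root system.

For their KTA formulation, Jawanpuria et al. (2014, Lemma 1) bound the error of permanent removal by a quantity that vanishes with $\epsilon$. The next theorem rules out such a bound for the square loss on every unbalanced family.

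**Theorem 3.** *Suppose a family of unit trace kernels is not balanced. There is an index $i$ such that, for all but finitely many $p\in(1,p_0)$, some $c>0$ has the following property. For every sufficiently large $\mu$, there are labels with*

$$\eta_i(p_0)=0,\qquad \eta_i(p)\ge c\mu,\qquad \min_{\eta\ge0,\ \eta_i=0}J_p-\min_{\eta\ge0}J_p\ \ge\ c\,\max\Big\{\mu^p,\ \min_{\eta\ge0}J_p\Big\}.$$

**Proof.** First let $\mu=1$. Take $i$, $a$ and $p$ as in (12), and put $y^\circ=P_i\Phi_p(a)$. If $\Phi_p^{-1}(y^\circ)$ were in $W_i$, injectivity of $P_i\Phi_p$ on $W_i$ would make it equal to $a$, contrary to (12). So $\eta_i(p)>0$ for the labels $y^\circ$.

By uniqueness of the minimizer, imposing $\eta_i=0$ strictly increases the optimal value. By continuity, there is $c>0$ such that the last two claims hold at $\mu=1$ for all labels near $y^\circ$.

Displaying the dependence on $\mu$ and $y$, we have

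$$J_p\big(\mu\eta;\ \mu,\ \mu^{(p+1)/2}y\big)=\mu^pJ_p(\eta;\ 1,\ y).$$

The last two claims therefore hold at any $\mu$, provided $\mu^{-(p+1)/2}y$ is near $y^\circ$.

Take $y=\Phi_{p_0}(\mu^{(p-1)/2}y^\circ)$, where $\Phi_{p_0}$ now uses the ridge parameter $\mu$. Since $y^\circ\in W_i$, we have $\eta_i(p_0)=0$. By (4),

$$\mu^{-(p+1)/2}y=y^\circ+O\big(\mu^{(p-1)/(p_0-1)-1}\big),$$

which tends to $y^\circ$ as $\mu\to\infty$. $\square$

On these instances a path following algorithm with permanent removal discards kernel $i$ at its first step, whatever threshold $\epsilon\ge0$ it uses.

## 6. Conclusions

For the square loss with unit trace kernels, we determined when the monotonicity conjecture holds for all real labels. At positive thresholds, the theorem of Jawanpuria et al. extends to arbitrary ranks, repeated kernels and $\epsilon\le e^{-1}$, and no further. At threshold zero it extends to the balanced families, which in rank one are the root systems with invariant multiplicities.

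The witnesses of Theorem 1 may exceed the threshold only slightly, and only for $p$ close to one. They are thus compatible with good behavior on benchmark data over a coarse grid of exponents. Theorem 3 gives large violations at separated exponents, but only for unbalanced families. The corresponding classification for the hinge loss with binary labels is not addressed here.

## A. Fixed Data and Other Formulations

Theorem 1 fixes the regularization parameters and varies the labels. Here we fix all the data and vary the two regularization parameters. Consider

$$\min_{\eta\ge0}\ L(c\eta)+\lambda\sum_{j=1}^r\eta_j^p,\qquad c,\lambda>0, \tag{13}$$

where $L$ is convex on the nonnegative orthant and $C^2$ on a neighborhood of it. The hypothesis below says that, somewhere on the $l_1$ regularization path, exactly one kernel is in use and exactly one other is about to enter.

**Theorem 4.** *Suppose that, at some $\theta^\circ=t\mathbf e_1$ with $t>0$,*

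$$-\partial_1L=-\partial_2L=\nu^\circ>0,\qquad-\partial_jL<\nu^\circ\quad(j\ge3).$$

*Suppose also that the leading $2\times2$ block $H$ of $\nabla^2L(\theta^\circ)$ is positive definite, with $H_{12}\notin\{0,H_{11}\}$. Then, for every $\epsilon>0$ and $p_0>1$, the weak form of the conjecture fails for (13) on a nonempty open set of pairs $(c,\lambda)$.*

**Proof.** Put $\theta=c\eta$ and $\lambda=\nu c$. At $p=1$ the objective is $L(\theta)+\nu\sum_j\theta_j$, which does not involve $c$.

By the implicit function theorem, the equations $\partial_1L=\partial_2L=-\nu$, with $\theta_j=0$ for $j\ge3$, have a solution $\theta(\nu)$ near $\theta^\circ$. It satisfies $\theta_2'(\nu^\circ)=(H_{12}-H_{11})/\det H\ne0$. Take $\nu$ close to $\nu^\circ$, on the side where $\theta_2(\nu)>0$. The strict inequalities for $j\ge3$ and positive definiteness make $\theta(\nu)$ the unique minimizer at $p=1$. By convexity, the minimizers for $p=1+\delta$ converge to it as $\delta\downarrow0$.

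The optimality conditions are $\nu p\eta_j^\delta=\max\{-\partial_jL(\theta),0\}$. They give $\eta_j=o(\delta)$ for $j\ge3$. Let $\tilde H$ be the leading Hessian block at $\theta(\nu)$. Linearizing the first two conditions shows that $(\theta_1,\theta_2)$ changes by

$$-\nu\delta\,\tilde H^{-1}\big(1+\ln\eta_1(1),\ 1+\ln\eta_2(1)\big)^\top+o(\delta).$$

For $\{k,l\}=\{1,2\}$, it follows that $\eta_k(1+\delta)<\eta_k(1)$ for small $\delta$ whenever

$$\tilde H_{12}\big(1+\ln\eta_l(1)\big)<\tilde H_{ll}\big(1+\ln\eta_k(1)\big). \tag{14}$$

Take $k=1$ if $H_{12}>0$, and $k=2$ if $H_{12}<0$. Set $c=\theta_k(\nu)/\epsilon$, so that $\eta_k(1)=\epsilon$. As $\nu\to\nu^\circ$, the weight $\eta_l(1)$ tends to $0$ in the first case and to $\infty$ in the second. In both cases the left side of (14) tends to $-\infty$, while the right side stays bounded. Fix $\nu$ so that (14) holds and $\eta_l(1)\ne\epsilon$.

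Choose $p'\in(1,p_0]$ so that $\eta_k(p')<\epsilon$ and every other weight lies strictly on the same side of $\epsilon$ as at $p=1$. Now decrease $c$ slightly, keeping $\nu$ fixed. These strict inequalities persist, but $\eta_k(1)>\epsilon$. So one more kernel is active at some $p\in(1,p')$ than at $p'$. All the inequalities involved are strict, so they hold on an open set of $(c,\lambda)$. $\square$

Formulation (1) has the form (13), with $L(\theta)=\frac12y^\top(I+\sum_j\theta_jK_j)^{-1}y$, $c=2\lambda_1$ and $\lambda=\lambda_2/(2\lambda_1)$. For unit trace, rank one kernels, $H_{kl}=z_kz_l\,u_k^\top(I+tK_1)^{-1}u_l$, where $z_k=u_k^\top(I+tK_1)^{-1}y$ and $|z_1|=|z_2|>0$. The conditions on $H$ then reduce to $0<|u_1^\top u_2|<1$.

Theorem 4 also covers the $l_p$ penalized version of the quadratic program for centered alignment in Cortes et al. (2012), where $L(\theta)=\|\sum_j\theta_jK_j\|_F^2-\sum_j\theta_j\,y^\top K_jy$. For kernels of unit Frobenius norm, the conditions on $H$ hold whenever $K_1$ and $K_2$ are distinct and not orthogonal.
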